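# Gradient Flow Builds Attractors from the Slowest Mode: Self-Referential Bias Over the Course of Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent networks trained on memory tasks often sit on a long plateau, pass through a bifurcation, and emerge with an attractor. We prove that this sequence occurs in nonlinear networks of finite width, and we determine which attractor forms. For a long delay $T$, gradient flow follows an explicit curve that does not depend on the task: steepest ascent of the growth rate of the slowest mode, with its frequency held fixed. If the curve is nondegenerate and ends at a supercritical bifurcation, then for small targets the flow crosses that bifurcation. A real slow mode becomes a pair of stable fixed points. A complex one becomes a limit cycle that inherits its frequency from the untrained network. The loss drops abruptly at time $e^{|\alpha_0|T}T^{-2+o(1)}$, where $\alpha_0<0$ is the initial growth rate. The hypotheses hold almost surely for tanh networks of even width initialized with a contracting random rotation. On one-bit recall, these networks converge to zero loss, and their total weight change is an explicit rank-two matrix to leading order. For Gaussian weights and weak stimuli we prove a weaker statement: training reaches the edge of stability on the same time scale.

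## 1 Introduction

**Background and Motivation.** Trained recurrent neural networks (RNNs) commonly hold memories in attractors, and their use in neuroscience rests on interpreting these attractors (Sussillo & Barak, 2013; Driscoll et al., 2024). A network whose activity decays to rest has no such memory at initialization. Why should gradient descent (GD) create one, and what decides its type?

Hazelden et al. (2026) approach these questions through the global empirical Neural Tangent Kernel (GeNTK), the Gram operator of the parameter-to-state Jacobian. They factor it as $\mathcal P(VV^*\otimes I)\mathcal P^*$, where $V$ is the activity multiplied by the weights and $\mathcal P$ propagates perturbations. Every update is therefore filtered through activity the network already has, which they call *self-referential bias*. In one of their experiments, a network that collapses to a single fixed point stalls on a delayed-response task. Their theorems concern a single iteration. They leave open how the bias accumulates during training and what it implies for attractor formation.

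**Theoretical Findings.** We answer both questions for long delays. Let $\lambda=\alpha+i\omega$ be the slowest eigenvalue at the rest state. Training raises $\alpha$ past zero and conserves $\omega$. The initialization thus selects the type, frequency and orientation of the attractor. To leading order, the task sets only its amplitude and phase.

For example, take $\dot h=-h+W\tanh h$ with $W_0=gO$, where $0<g<1$ and $O$ is a random rotation in even dimension. Train all weights to report one bit as $\pm\varepsilon$ after a delay $T$. Almost surely, for small $\varepsilon$ and all large $T$ outside a set of density zero, the loss converges to zero and

$$W_\infty=W_0+|\alpha_0|\,P_{\rm slow}+O(\varepsilon^2),$$

where $P_{\rm slow}$ projects onto the slowest invariant plane of $W_0$. The trained network stores the bit in the phase of a limit cycle, although two fixed points would solve the task.

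- Theorem 1 identifies the learning path on the plateau and shows that it conserves frequency.
- Theorem 2, the main result, proves that the flow crosses the bifurcation and creates an attractor.
- Corollary 1 verifies its hypotheses for normal and for excitatory tanh networks.
- Theorem 3 treats general stable weights, with no hypothesis on the path.

The results concern continuous-time networks of fixed width, trained by gradient flow, as $T\to\infty$.

## 2 Related Work

**Bifurcations During Learning.** The link between bifurcations and sudden loss changes goes back to Doya (1992) and was developed by Eisenmann et al. (2023). The closest work is Hazelden & Shea-Brown (2026). They use center manifolds to show that the GeNTK concentrates on one or two directions near a bifurcation, provided the residual sensitivities stay bounded. Lemma 2 develops this idea with estimates that are uniform in the delay on both sides of the bifurcation. Their analysis assumes that the parameters are near a bifurcation, whereas we prove that training reaches one and crosses it. Dinc et al. (2025) analyze abrupt learning in a scalar saddle-node model. Kurtkaya et al. (2025) find experimentally that limit cycles arise on tasks with no periodic component.

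**Training Dynamics of Recurrent Models.** Convergence theorems are known for linear systems (Hardt et al., 2018) and for very wide networks that stay near initialization (Allen-Zhu et al., 2019). Schuessler et al. (2020), Bordelon et al. (2025) and Qian & Pehlevan (2026) derive low-rank weight changes and slow modes in linear networks. Ger & Barak (2026) reduce GD in low-rank networks, including nonlinear ones, to equations for a few overlaps. We know of no earlier proof that gradient flow creates an attractor in a fully trained nonlinear network of arbitrary finite width.

**Long Memory and Frequency Bias.** Vanishing gradients (Bengio et al., 1994) cause long plateaus, which Li et al. (2021) quantify for diagonal linear RNNs. Yu et al. (2024) show that state-space models tend to retain an initial frequency bias. We obtain the exact exponent of the plateau and an asymptotic conservation law for frequency.

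**Classical Tools.** We use the phase-locking equation of Adler (1946), the length argument of Łojasiewicz (1984), and exponential dichotomies (Coppel, 1978). The amplitudes in Lemma 1 are Koopman eigenfunctions (Mauroy et al., 2013). Low-rank flows that push an eigenvalue also appear in the computation of pseudospectra (Guglielmi & Lubich, 2011).

## 3 Long Delays Reduce Learning to the Slowest Mode

### 3.1 A Memory Task as Encoding, Delay and Readout

For parameters $\theta\in\mathbb R^d$ and trials $j=1,\dots,N$, consider

$$h_j(0)=e_j(\theta)\in\mathbb R^n,\qquad \dot h_j=f(h_j,\theta),\qquad \hat y=R\big(h_1(T),\dots,h_N(T),\theta\big)\in\mathbb R^k .$$

The maps $e_j,f,R$ are smooth, solutions exist for all $t\ge0$, and

$$f(0,\theta)=0,\qquad R(0,\dots,0,\theta)=0 .$$

Stimulus and response periods of fixed duration can be absorbed into $e_j$ and $R$. The condition on $R$ holds for a bias-free readout, and also when outputs are centered across trials.

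The target is $\varepsilon y$, where $|y|=1$ and $\varepsilon>0$. With training time $s$, we study

$$\mathrm{err}=\hat y-\varepsilon y,\qquad L=\tfrac12|\mathrm{err}|^2,\qquad \frac{d\theta}{ds}=-\nabla L,\qquad\theta(0)=\theta_0 .$$

Norms are Euclidean or Frobenius. The positive constants $c,C$ do not depend on $T$, and $\asymp$ means equality up to such constants. We write $a_\pm=\max\{\pm a,0\}$.

### 3.2 The Slow-Mode Curve

Let $J(\theta)=D_hf(0,\theta)$. We say that $\theta$ has a *simple slow mode* if two conditions hold.

1. The eigenvalues of $J$ with largest real part are one simple real eigenvalue (the real case, $\mathbb F=\mathbb R$) or one simple conjugate pair (the complex case, $\mathbb F=\mathbb C$).
2. For this eigenvalue $\lambda=\alpha+i\omega$, with $\omega\ge0$, the derivative $D\lambda:\mathbb R^d\to\mathbb F$ is onto.

The second condition is automatic when all entries of $J$ are trainable, since the perturbations $I$ and $J$ move $\lambda$ at rates $1$ and $\lambda$. Let $v,u$ be right and left eigenvectors with $u^*v=1$.

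Let $X(\theta)$ be the shortest vector with $D\lambda\,X=1$. Explicitly,

$$X=\frac{\nabla^\perp\alpha}{|\nabla^\perp\alpha|^2},\qquad \nabla^\perp\alpha=\nabla\alpha-\tan\varphi_\circ\,\nabla\omega,\qquad \varphi_\circ=\arctan\frac{\nabla\alpha\cdot\nabla\omega}{|\nabla\omega|^2},$$

with $\varphi_\circ=0$ in the real case. Suppose $\lambda(\theta_0)=\alpha_0+i\omega_0$ with $\alpha_0<0$. The *slow-mode curve* is the solution of

$$\gamma'(a)=X(\gamma(a)),\qquad\gamma(\alpha_0)=\theta_0, \tag{1}$$

for as long as the slow mode stays simple. It satisfies $\lambda(\gamma(a))=a+i\omega_0$. It does not involve the stimuli, the readout map or the target.

Call $\theta$ *forgetful* if it has a simple slow mode, $\alpha<0$, and every trial converges to $0$. This is an open condition.

> **Lemma 1 (Long-delay expansion).** On a compact set of forgetful parameters there are $\kappa>0$ and $C^1$ maps $h_j^\infty(\theta)\in\mathbb Fv$ such that
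> $$h_j(T)=\operatorname{Re}(e^{\lambda T}h_j^\infty)+O(e^{(\alpha-\kappa)T}),\qquad \hat y=\operatorname{Re}(e^{\lambda T}m)+O(e^{(\alpha-\kappa)T}),$$
> where $m=\sum_jD_{h_j}R(0,\theta)\,h_j^\infty$. The $\theta$-derivatives of the remainders obey the same bounds.

*Proof.* See Appendix A.1. ∎

Put $\chi=y^\top m$. We call a forgetful $\theta$ *aligned* if $\chi\ne0$ in the complex case, or $\chi>0$ in the real case.

In the complex case, call a delay $T$ *admissible* if

$$\operatorname{dist}\big(\omega_0T+\arg\chi(\theta_0)-\varphi_\circ(\theta_0),\ \pi+2\pi\mathbb Z\big)\ge 1/\log T .$$

The excluded delays have density zero. In the real case every delay is admissible.

### 3.3 Training Raises the Growth Rate and Conserves the Frequency

> **Theorem 1 (Task-independent learning path).** Let $\alpha_0<a_1<0$. Suppose that $\gamma$ exists on $[\alpha_0,a_1]$ and is forgetful and aligned there. Fix $\varepsilon>0$. For large admissible $T$ there is a time
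> $$s_1=e^{|\alpha_0|T}\,T^{-2+o(1)}$$
> such that $\theta|_{[0,s_1]}$, after an increasing reparametrization, is uniformly within $O(T^{-1}\log\log T)$ of $\gamma|_{[\alpha_0,a_1]}$. In particular, $\omega(\theta(s))=\omega_0+O(T^{-1}\log\log T)$ on $[0,s_1]$. At time $s_1$ we have $y^\top\hat y=e^{a_1T+o(T)}$.

*Proof.* We work until the first exit from a compact neighborhood $K$ of the arc that consists of forgetful, aligned parameters.

**(1) Change of time.** Let $\varphi=\omega T+\arg\chi$ and $\Delta=\varphi-\varphi_\circ$. By Lemma 1,

$$-\nabla L=\varepsilon T|\chi|e^{\alpha T}\big[\cos\varphi\,\nabla\alpha-\sin\varphi\,\nabla\omega+O(1/T)\big].$$

Define $\sigma$ by $d\sigma/ds=\varepsilon T|\chi|e^{\alpha T}$ and $\sigma(0)=0$. Substituting $\nabla\alpha=\nabla^\perp\alpha+\tan\varphi_\circ\nabla\omega$ gives

$$\frac{d\theta}{d\sigma}=\cos\varphi\,\nabla^\perp\alpha-\frac{\sin\Delta}{\cos\varphi_\circ}\nabla\omega+O(1/T). \tag{2}$$

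**(2) Phase locking.** In the real case $\Delta=0$. In the complex case $\nabla\omega\cdot\nabla^\perp\alpha=0$, so

$$\frac{d\Delta}{d\sigma}=-T\frac{|\nabla\omega|^2}{\cos\varphi_\circ}\sin\Delta+O(1).$$

Admissibility lets us take $|\Delta(0)|\le\pi-1/\log T$. On the range $C/T\le|\Delta|\le\pi-1/\log T$ the first term dominates, and $\tan(|\Delta|/2)$ decays at exponential rate at least $cT$. Hence

$$|\Delta(\sigma)|\le C/T+\min\{\pi,\;Ce^{-cT\sigma}\log T\}.$$

The integral of this bound over a bounded interval is $O(T^{-1}\log\log T)$.

**(3) The path.** By (2),

$$d\theta/d\sigma=\cos\varphi_\circ\nabla^\perp\alpha+O(|\Delta|+1/T).$$

The leading field is a positive multiple of $X$. Its solution $\bar\theta(\sigma)$ therefore traverses the arc in a finite time $\sigma_1$. Gronwall's inequality gives $|\theta-\bar\theta|=O(T^{-1}\log\log T)$ on $[0,\sigma_1]$, so the flow does not leave $K$. At $\sigma_1$ we have $\Delta=o(1)$, and thus

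$$y^\top\hat y=|\chi|e^{\alpha T}(\cos\varphi_\circ+o(1))=e^{a_1T+o(T)} .$$

**(4) The time.** Since $\alpha(\bar\theta(\sigma))-\alpha_0\asymp\sigma$,

$$s_1=\int_0^{\sigma_1}\frac{d\sigma}{\varepsilon T|\chi|e^{\alpha T}}=\frac{e^{O(\log\log T)}}{T}\int_0^{\sigma_1}e^{-T\alpha(\bar\theta(\sigma))}\,d\sigma=e^{|\alpha_0|T}T^{-2+o(1)}.\qquad∎$$

**Interpretation.** By Lemma 1, the leading part of the GeNTK at time $T$ can only rescale and rotate the states the network already produces. Theorem 1 integrates this form of self-referential bias over a parameter change of order one. A kernel frozen at initialization has norm of order $T^2e^{2\alpha_0T}$ and would predict twice the true plateau exponent.

Frequency is conserved because a change of order $1/T$ in $\omega$ reverses the sign of the output. A path on which the loss keeps improving cannot make that change.

## 4 Gradient Flow Crosses the Bifurcation and Creates an Attractor

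Lemma 1 fails as $\alpha\to0$, where the nonlinearity acts throughout the delay. To continue, we assume the following.

**(A1)** The curve $\gamma$ exists on $[\alpha_0,0]$ and is forgetful and aligned for $a<0$. Write $\theta_*=\gamma(0)$.

**(A2)** The bifurcation at $\theta_*$ is supercritical: its normal form $\dot z=\lambda z+c_1z|z|^2+\cdots$ has $\operatorname{Re}c_1<0$. In the real case, $f$ is odd in $h$.

**(A3)** At $\theta_*$ every trial converges to $0$, and none converges exponentially fast.

In this section $u,v$ are taken at $\theta_*$. Lemma 2 below shows that the following limits exist at $\theta_*$:

$$q_j=\lim_{t\to\infty}\frac{u^*h_j(t)}{u^*h_1(t)} .$$

Define

$$m_*=\sum_jq_j\,D_{h_j}R(0,\theta_*)\,v,\qquad \mathcal E=\{\operatorname{Re}(\zeta m_*):\zeta\in\mathbb F\}.$$

The space $\mathcal E$ consists of the outputs that the critical mode can produce. Let $\Pi$ be the orthogonal projector onto it. Our last assumption is

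**(A4)** $\Pi y\neq0$, or equivalently $y^\top m_*\ne0$.

None of these assumptions involves $T$ or the training trajectory. Section 5 verifies all four for concrete networks.

### 4.1 The Critical Mode Stays Controllable for Every Long Delay

> **Lemma 2 (Uniform control near the bifurcation).** Assume (A1)–(A3). Then the limits $q_j$ exist and $|q_j|=1$. For $\theta$ near $\theta_*$ and large $T$ there is $z=z(\theta,T)\in\mathbb F\setminus\{0\}$ with the following properties. Here $\tau=\min\{T,1/\alpha_+\}$, and $o(\cdot)$ refers to the joint limit $(\theta,T)\to(\theta_*,\infty)$.
>
> (a) $c\,\alpha_+\le|z|^2\le C/\tau$.
>
> (b) $h_j(T)=\operatorname{Re}(zq_jv)+o(|z|)$ and $\hat y=\operatorname{Re}(zm_*)+o(|z|)$.
>
> (c) For each $\zeta\in\mathbb F$ with $|\zeta|=1$ there is $Y\in\mathbb R^d$ such that, uniformly in $\zeta$,
> $$|Y|\le C/\tau,\qquad D\hat y\,Y=\operatorname{Re}(\zeta zm_*)+o(|z|).$$
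>
> (d) If $\alpha>0$, every trial converges to an attractor at distance $\asymp\sqrt\alpha$ from $0$. In the real case it is one of two stable fixed points. In the complex case it is a stable limit cycle, common to all trials, with angular frequency $\omega+O(\alpha)$.

*Proof.* See Appendix A.2. The main difficulty is (c). Past the bifurcation, each phase has sensitivity of order $T$, while the log-amplitude has sensitivity of order $\tau$, which may be far smaller. We show that the phase sensitivities of all trials can be cancelled together, up to $o(\tau)$. ∎

### 4.2 The Attractor Is Inherited from Initialization

> **Theorem 2 (Attractor formation).** Assume (A1)–(A4) and fix $0<\eta<|\Pi y|/2$. There are $\varepsilon_0,c,C>0$ such that the following holds for each $\varepsilon<\varepsilon_0$ and all sufficiently large admissible $T$. The time
> $$s_*=\inf\{s:|\Pi\,\mathrm{err}|\le\eta\varepsilon\}$$
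> is finite, and:
>
> 1. **Path.** Up to time $s_*$ the flow stays within $C\varepsilon^2$ of $\gamma$, and $|\theta(s_*)-\theta_*|\le C\varepsilon^2$.
> 2. **Attractor.** At $\theta(s_*)$ the rest state is unstable, with $c\varepsilon^2\le\alpha\le C\varepsilon^2$. In the real case each trial converges to one of two stable fixed points. In the complex case all trials converge to a stable limit cycle of angular frequency $\omega_0+O(\varepsilon^2)$. The stored pattern persists for all time:
> $$\big|u^*h_j(t)/u^*h_1(t)-q_j\big|\le\eta\quad\text{for all }t\ge T .$$
> 3. **Output.** At time $s_*$, $|\hat y-\varepsilon\Pi y|\le2\eta\varepsilon$.
> 4. **Timing.** $s_*=e^{|\alpha_0|T}T^{-2+o(1)}$, and $L=\varepsilon^2/2+O(1/T)$ for all $s\le s_*-1$.
> 5. **Convergence.** If $\mathcal E=\mathbb R^k$, as holds when $k=1$, then $L\to0$ and $\theta(s)$ converges. Items 1 and 2 then hold at every time after $s_*$ and in the limit.

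*Proof.* The constants $c,C$ may depend on $\eta$ but not on $\varepsilon$. Let $G=\varepsilon-|\mathrm{err}|$. The flow is $d\theta/ds=|\mathrm{err}|\,\nabla G$, so $G$ increases. Near $\theta_*$ we have $G\le\varepsilon$ and $G\le|\hat y|\le C|z|$.

**(1) A gradient inequality.** The map $x\mapsto x^\top m_*$ is injective on $\mathcal E$ and vanishes on $\mathcal E^\perp$. We can therefore choose a unit $\zeta$ with

$$\mathrm{err}^\top\operatorname{Re}(\zeta zm_*)=|z|\,|\mathrm{err}^\top m_*|\ge c|z|\,|\Pi\,\mathrm{err}| .$$

Testing $\nabla G$ against the vector $Y$ of Lemma 2(c) gives

$$|\nabla G|\ge c\,\tau|z|\left(\frac{|\Pi\,\mathrm{err}|}{|\mathrm{err}|}-o(1)\right).$$

By Lemma 2(a), $1/\tau\le\alpha_++1/T\le C|z|^2+1/T$. Hence there is a ball $U$ around $\theta_*$, independent of $\varepsilon$, on which for large $T$

$$\frac1{|\nabla G|}\le C\Big(|z|+\frac1{TG}\Big)\qquad\text{whenever } G>0\text{ and }|\Pi\,\mathrm{err}|\ge\eta|\mathrm{err}|>0. \tag{3}$$

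**(2) Arrival.** Apply Theorem 1 with $a_1=-\varepsilon^2$. The output is exponentially small on $[0,s_1]$, so $s_*>s_1$. At time $s_1$,

$$|\theta-\theta_*|\le C\varepsilon^2,\qquad\alpha<0,\qquad G=y^\top\hat y+O(|\hat y|^2/\varepsilon)=e^{-\varepsilon^2T+o(T)}=:G_1 .$$

For $s_1\le s<s_*$ we have $G>0$ and $|\Pi\,\mathrm{err}|>\eta\varepsilon\ge\eta|\mathrm{err}|$. Thus (3) applies as long as the flow stays in $U$.

**(3) The flow stays in $U$.** Consider a time $s<s_*$ before the first exit from $U$ after $s_1$. Let $\ell$ be the length of the path on $[s_1,s]$, and let $Z$ be the supremum of $|z|$ along it. By (3),

$$\ell=\int\frac{dG}{|\nabla G|}\le C\varepsilon Z+\frac CT\log\frac{\varepsilon}{G_1}\le C\varepsilon Z+C\varepsilon^2 .$$

Since $\alpha<0$ at $s_1$, we have $\alpha_+\le C\ell$ along the path. Lemma 2(a) then gives $Z^2\le C(\ell+1/T)$. For $T\ge\varepsilon^{-2}$ these two inequalities imply

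$$\ell\le C\varepsilon^2,\qquad Z\le C\varepsilon. \tag{4}$$

For small $\varepsilon$, the flow therefore cannot leave $U$ before $s_*$.

**(4) Timing.** On $[s_1,s_*)$ we have $dG/ds\ge\eta\varepsilon|\nabla G|^2$. By (3) and (4), once $G$ has reached a level $G_0\ge G_1$, the time remaining until $s_*$ is at most

$$\frac C\varepsilon\int_{G_0}^{\varepsilon}\Big(\varepsilon^2+\frac1{T^2G^2}\Big)dG\le C\varepsilon^2+\frac{C}{\varepsilon T^2G_0}.$$

Taking $G_0=G_1$ shows that $s_*$ is finite. It also gives $s_*-s_1=o(s_1)$, since $\varepsilon^2<|\alpha_0|$. For $G_0=1/T$ the bound is less than one, so $G\le1/T$ for $s\le s_*-1$. Also $G\ge-|\hat y(\theta_0)|$, which is exponentially small. This proves item 4, and item 1 follows from (4) and Theorem 1.

**(5) The crossing.** At $s_*$ we have $|\hat y|\ge\varepsilon(|\Pi y|-\eta)$, so $|z|\ge c\varepsilon$. Lemma 2(a) yields

$$c\varepsilon^2\le\alpha_++1/T .$$

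For large $T$ this forces $\alpha\ge c\varepsilon^2$, and the upper bound on $\alpha$ follows from item 1. Lemma 2(d) gives the attractor, where $\omega=\omega_0+O(\varepsilon^2)$ by item 1. Lemma 2(b), applied with each $t\ge T$ in place of $T$, gives the persistence claim once $\varepsilon$ is small. It also gives $|(I-\Pi)\hat y|=o(|z|)\le\eta\varepsilon$, which proves item 3.

**(6) Convergence.** If $\Pi=I$, then (3) holds whenever $G>0$ and $\mathrm{err}\neq0$. Step (3) then applies for all $s\ge s_1$. The path has finite length and converges. By (3) and (4), $|\nabla G|$ is bounded below, so $|\mathrm{err}|$ decays exponentially. After $s_*$ we have $|\hat y|\ge(1-\eta)\varepsilon$, so step (5) applies at every later time and in the limit. ∎

**Remarks.** The attractor has size of order $\varepsilon$ however long the delay is. The flow cannot stop at marginal stability, because the activity there decays like $T^{-1/2}$ and cannot produce the target.

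Item 3 is a trajectory-level form of self-referential bias. The first loss drop learns the projection of the target onto the outputs of the mode inherited from initialization. This is so even when the target is constant over the response period and the mode oscillates.

## 5 The Theory Applies to Standard Tanh Networks

We now train all weights $\theta=(W,W_{\rm in},W_{\rm out})$ of

$$\dot h_j=-h_j+W\tanh h_j,\qquad h_j(0)=W_{\rm in}x_j,\qquad\hat y_j=W_{\rm out}h_j(T).$$

Here $J=W-I$. In the *one-bit task* the stimuli are $\pm\xi$, with $\xi>0$, and the scalar targets are $\pm\varepsilon$. By oddness this is a single trial, with $h(0)=\xi w_{\rm in}$, $\hat y=w_{\rm out}^\top h(T)$ and $y=1$.

### 5.1 Rotations Become Oscillators and Excitatory Networks Become Bistable

> **Corollary 1 (Explicit attractors).** Assumptions (A1)–(A4) hold in each of the following settings.
>
> (i) $W_0$ is normal, and its rightmost eigenvalues are a simple conjugate pair with real part less than $1$. The stimuli are linearly independent, $y$ is any unit vector, and $(W_{\rm in},W_{\rm out})$ lies outside a null set. In this case
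> $$\theta_*=(W_0+|\alpha_0|P_{\rm slow},\,W_{\rm in},\,W_{\rm out}),$$
> where $P_{\rm slow}$ is the orthogonal projector onto the invariant plane of the pair.
>
> (ii) The task is one-bit recall, the entries of $W_0,w_{\rm in},w_{\rm out}$ are positive, and $W_0$ has spectral radius less than $1$.

Setting (i) holds almost surely when $W_0=gO$, with $0<g<1$, $O$ Haar distributed on $SO(n)$ and $n$ even, and the other weights are independent Gaussians. It includes delayed recall of finitely many angles presented in a linearly independent population code. Neither setting restricts the stimulus amplitude.

*Proof of (i).* **The curve.** For a normal matrix we may take $u=v$ with $|v|=1$. Then $P_{\rm slow}=2\operatorname{Re}(vv^*)=2\nabla_W\alpha$ and $v^*P_{\rm slow}v=1$, so $X=(P_{\rm slow},0,0)$. The matrices $W_0+(a-\alpha_0)P_{\rm slow}$ remain normal, with the same eigenvectors and a simple slow mode. They therefore solve (1) on $[\alpha_0,0]$.

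**Convergence to rest.** Along the curve $x^\top Wx\le|x|^2$ for all $x$. Hence for $h\ne0$,

$$\frac d{dt}\sum_i\log\cosh h_i\le-\sum_i\tanh h_i\,(h_i-\tanh h_i)<0,$$

and every orbit converges to $0$. At $\theta_*$, the exponentially convergent orbits form the strong stable manifold, which has codimension two. So (A3) holds for almost every $W_{\rm in}$.

**Supercriticality.** The field has no quadratic terms, and its cubic term is $-\frac13Wh^{\odot3}$. Substituting $h=\operatorname{Re}(zv)$ gives $c_1=-\frac14(1+i\omega_0)\sum_i|v_i|^4$. This proves (A2).

**Alignment.** At $\gamma(a)$, with $a<0$, define $\Psi_a(h(0))=\lim_{t\to\infty}2e^{-\lambda t}v^*h(t)$. By Appendix A.1 this is $C^1$ in $(a,h(0))$, and $D\Psi_a(0)=2v^*$ is onto $\mathbb C$. Differentiating $\Psi_a(h(t))=e^{\lambda t}\Psi_a(h(0))$ for large $t$ shows that $D\Psi_a$ is onto everywhere. Now

$$\chi(\gamma(a))=\sum_jk_j\Psi_a(W_{\rm in}x_j),\qquad y^\top m_*=\sum_jk_jq_j,\qquad k_j=y_j^\top W_{\rm out}v .$$

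For almost every $W_{\rm out}$, some $k_j$ is nonzero. The vectors $W_{\rm in}x_j$ can be varied independently, so $(a,W_{\rm in})\mapsto\chi$ is a submersion to $\mathbb C$. Its zero set has codimension two and projects to a null set of $W_{\rm in}$. This proves (A1).

Finally, advancing $W_{\rm in}x_j$ along the flow at $\theta_*$ for a time $r$ rotates $q_j$ by $e^{i\omega_0r}$ relative to the other trials. Thus $y^\top m_*$ vanishes for at most a discrete set of $r$. Fubini's theorem in flow-box coordinates gives (A4) almost everywhere.

*Proof of (ii).* By Perron–Frobenius, a positive matrix has a simple real slow mode with $u,v>0$. The $W$-component of $X$ is $uv^\top/(|u|^2|v|^2)$, which is positive and has norm at most one. So $\gamma$ exists up to $a=0$ and stays positive.

The positive orthant is invariant. On it,

$$\frac d{dt}u^\top h=-u^\top h+(1+a)\,u^\top\tanh h,\qquad\text{so}\qquad (a-|h|^2)\,u^\top h\le\frac d{dt}u^\top h<0 .$$

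Hence $h\to0$. For $a<0$, the limit of $e^{-at}u^\top h$ is positive, which gives $\chi>0$. For $a=0$, the decay is not exponential. Lastly, $c_1=-\frac13\sum_iu_iv_i^3<0$ and $m_*=w_{\rm out}^\top v>0$. ∎

### 5.2 General Stable Weights Reach the Edge of Stability

For a general non-normal $W_0$, another eigenvalue may overtake the slow mode, and then (A1) fails. The next result allows such exchanges. Here $\alpha(\theta)$ denotes the largest real part in the spectrum of $W-I$.

> **Theorem 3 (Edge of stability).** Consider the one-bit task. Suppose $\theta_0$ has a simple slow mode with $\alpha_0<0$. Suppose also that $(w_{\rm out}^\top v)(u^*w_{\rm in})$ is nonzero in the complex case, or positive in the real case.
>
> For each $\delta\in(0,|\alpha_0|)$ there is $\xi_0>0$ with the following property. For all $\xi<\xi_0$, all $\varepsilon>0$ and all large admissible $T$, the flow first reaches $\alpha=-\delta$ at time $e^{|\alpha_0|T}T^{-2+o(1)}$. Until then, $|\theta-\theta_0|\le\sqrt n\,|\alpha_0|$.

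For independent Gaussian weights with recurrent gain below one, the hypotheses hold with probability tending to one as $n\to\infty$. Indeed, the rightmost eigenvalue is then complex, as follows by comparing Rider & Sinclair (2014) with Cipolloni et al. (2022).

*Proof.* Let $K=\{\theta:|\theta-\theta_0|\le\sqrt n|\alpha_0|,\ \alpha\le-\delta\}$. This set is compact. For small $\xi$ we have $|h(t)|\le C\xi e^{-\delta t/2}$ on $K$. The constants $C$ in this proof do not depend on $\xi$.

**(1) An approximate scaling identity.** Let $p$ be the adjoint, so that $\dot p=-D_hf^\top p$ and $p(T)=w_{\rm out}$. Then

$$\nabla_{w_{\rm in}}\hat y=\xi p(0),\qquad\nabla_{w_{\rm out}}\hat y=h(T),\qquad\operatorname{tr}\nabla_W\hat y=\int_0^Tp^\top\tanh h\,dt .$$

Integrate the identity $\frac d{dt}(t\,p^\top h)=p^\top h+t\,p^\top(f-D_hf\,h)$. Both $h-\tanh h$ and $f-D_hf\,h$ are $O(|h|^3)$, so

$$T|\hat y|\le\sqrt n\,|\nabla\hat y|+C\int_0^T(1+t)\,|p|\,|h|^3\,dt. \tag{5}$$

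**(2) The remainder.** The matrix $M=hp^\top$ satisfies $\dot M=JM-MJ+O(\xi^2|M|)$. At a given point of $K$, choose $\beta\in(0,\delta/2)$ so that $M\mapsto JM-MJ-\beta M$ has no eigenvalue on the imaginary axis. Put $\tilde M=e^{-\beta t}M$. Apply variation of constants to its stable component forward from $0$, and to its unstable component backward from $T$. This gives

$$\sup_{[0,T]}|\tilde M|\le C\big(|M(0)|+|M(T)|\big)+C\xi^2\sup_{[0,T]}|\tilde M| .$$

The same $\beta$ and $C$ work nearby, and finitely many neighborhoods cover $K$. Moreover $|M(0)|+|M(T)|\le C|\nabla\hat y|$ by the formulas in step (1). For small $\xi$ we conclude that $|p||h|\le Ce^{\delta t/2}|\nabla\hat y|$. Then (5) becomes

$$T|\hat y|\le(\sqrt n+C\xi^2)\,|\nabla\hat y|\qquad\text{on }K. \tag{6}$$

**(3) Integration.** For small $\xi$, formula (7) in the Appendix shows that $\theta_0$ is aligned. So Theorem 1 applies for some $a_1\in(\alpha_0,-\delta)$ near $\alpha_0$. Since $|X|\le|I|=\sqrt n$, the displacement up to $s_1$ is at most $\sqrt n(a_1-\alpha_0)+o(1)$. At that time $\hat y=e^{a_1T+o(T)}$.

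On $K$ we have $\hat y\le Ce^{-\delta T/2}<\varepsilon/2$, so the flow ascends $\hat y$. By (6), its further length inside $K$ is at most

$$\frac{\sqrt n+C\xi^2}{T}\int\frac{d\hat y}{\hat y}\le(\sqrt n+C\xi^2)(|a_1|-\delta/2)+o(1).$$

For small $\xi$ the total is strictly less than $\sqrt n|\alpha_0|$. The flow can therefore leave $K$ only through $\alpha=-\delta$. Finally, (6) gives $d\hat y/ds\ge c\varepsilon T^2\hat y^2$, so it leaves within a further time $e^{|a_1|T+o(T)}=o(s_1)$. ∎

## 6 Discussion

For long delays, self-referential bias determines how memory first forms. The plateau is the time needed to slow the decay of one existing mode. The loss drops when that mode becomes an attractor, which keeps the mode's initial frequency.

This bears on the use of trained RNNs as hypotheses about neural circuits. Corollary 1 gives two initializations of one architecture that solve the same task to zero loss, one by bistability and one by oscillation. The theory also makes a testable prediction: on a task with a long fixed delay, the first learned oscillation has the frequency of the rightmost eigenvalue at initialization.

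The results have several limitations.

- The required delay depends on the width and the spectral gap, and we give no explicit threshold.
- Theorem 2 requires small targets. When $\mathcal E\neq\mathbb R^k$, it describes training only through the first loss drop.
- For Gaussian weights we prove arrival at the edge of stability, but not (A1) or the crossing itself.
- We do not treat discrete-time networks, stochastic gradients, saddle-node bifurcations, real modes with $\chi<0$, or response periods that grow with $T$.

A natural next question is whether further modes are recruited in order of their decay rates.

## A Appendix

### A.1 Proof of Lemma 1

Let $Q=vu^*$ in the real case and $Q=2vu^*$ in the complex case. Choose $2\kappa$ smaller than both $|\alpha|$ and the spectral gap throughout the compact set. The resolvent formula for $e^{Jt}$ gives

$$e^{Jt}=\operatorname{Re}(e^{\lambda t}Q)+E(t),\qquad|E(t)|+|D_\theta E(t)|\le Ce^{(\alpha-2\kappa)t}.$$

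Fix a trial. By compactness, it enters any given neighborhood of $0$ within a uniformly bounded time, and then decays at a uniform exponential rate. The equation for $h$ and its variational equation therefore have coefficient matrices $J+O(|h|)$, with integrable perturbation. The variational equation also has a forcing term $O(|h|)$. Gronwall's inequality yields

$$|h|\le Ce^{\alpha t},\qquad|D_\theta h|\le C(1+t)e^{\alpha t}.$$

Hence $F(t)=f(h(t),\theta)-Jh(t)$ satisfies $|F|+|D_\theta F|\le C(1+t)e^{2\alpha t}$. It follows that

$$h^\infty=Q\Big(h(0)+\int_0^\infty e^{-\lambda t}F(t)\,dt\Big)=\lim_{t\to\infty}e^{-\lambda t}Qh(t) \tag{7}$$

is $C^1$ in $\theta$. It is also $C^1$ in $h(0)$, which may be treated as a parameter. For small $h(0)$ it equals $Qh(0)+O(|h(0)|^2)$.

By variation of constants,

$$h(T)-\operatorname{Re}(e^{\lambda T}h^\infty)=-\operatorname{Re}\int_T^\infty e^{\lambda(T-t)}QF\,dt+E(T)h(0)+\int_0^TE(T-t)F\,dt .$$

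Each term on the right, and its $\theta$-derivative, is $O(T^2e^{(\alpha-2\kappa)T})$. Taylor expansion of $R$ at $0$ gives the statement for $\hat y$. ∎

### A.2 Proof of Lemma 2

**(1) Coordinates.** We apply the smooth reduction theorem (Shilnikov et al., 1998, Chapter 5), with $\dot\theta=0$ appended, and then the polynomial normal form (Kuznetsov, 1998, Chapters 3 and 8). Together they give the following statement. For any finite order of smoothness there are coordinates $h=\Phi(z,w,\theta)$ near $(0,\theta_*)$, with $z\in\mathbb F$, in which

$$\dot z=\lambda z+c_1z|z|^2+O(|z|^5),\qquad\dot w=A(z,w,\theta)\,w. \tag{8}$$

The first equation does not involve $w$, and $A(0,0,\theta_*)$ is stable. Moreover $\Phi(0,0,\theta)=0$ and $D_z\Phi(0,0,\theta_*)z=\operatorname{Re}(zv)$. In the real case the construction respects the symmetry $h\mapsto-h$, so the first equation is odd. We fix a high order of smoothness.

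Choose an adapted norm for $w$ and a small $\kappa>0$. Shrink the chart so that three bounds hold:

- the symmetric part of $A$ is at most $-5\kappa$;
- the symmetric part of $D_w(Aw)$ is at most $-4\kappa$;
- the $z$-derivative of the first field is within $\kappa$ of multiplication by $i\omega_0$.

Step (2) shows that each trial enters the chart with $z\ne0$ and stays there. Gronwall's inequality then gives

$$|z|\ge ce^{-\kappa t},\qquad|D_\theta z|\le Ce^{\kappa t},\qquad|w|\le Ce^{-5\kappa t},\qquad|D_\theta w|\le Ce^{-3\kappa t}.$$

So $w$ and $D_\theta w$ are $o(|z|)$ at time $T$.

Let $z_j$ be the $z$-coordinate of trial $j$ at time $T$, and take $z=z_1$ in the lemma. We will prove (a), together with

$$z_j/z_1\to q_j,\qquad D(\log z_j)\,Y=\zeta+o(1)\quad\text{for all }j, \tag{9}$$

for some numbers $q_j$ of modulus one and some $|Y|\le C/\tau$. Taylor expansion of $\Phi$ and $R$ then gives (b) and (c). Their explicit dependence on $\theta$ contributes $O(|z||Y|)=o(|z|)$ to (c), because both vanish at rest and $\tau\to\infty$. Applying (b) at $\theta_*$ identifies the $q_j$ with the limits in Section 4. Part (d) is the supercritical pitchfork or Hopf theorem applied to (8).

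**(2) A scalar equation.** In the complex case write $z=e^{-\Lambda/2+i\psi}$ and $x=e^\Lambda=|z|^{-2}$. With $\psi$ as the independent variable, (8) becomes

$$\Lambda'=-2\mu+B,\qquad t'=\frac1\omega+S,\qquad\mu=\frac\alpha\omega . \tag{10}$$

Here $B=b(\theta)|z|^2+|z|^4\tilde B$ and $S=|z|^2\tilde S$, with $b(\theta_*)=-2\operatorname{Re}c_1/\omega_0>0$. The functions $\tilde B,\tilde S$ are $C^2$ in $(|z|,\psi,\theta)$ and periodic in $\psi$. In the real case write $z=\pm e^{-\Lambda/2}$ and let $\psi$ be elapsed time. Then (10) holds with $\omega$ replaced by $1$ and $S=0$.

For $x$ above a fixed large $x_0$, it follows that

$$B\asymp-B_\Lambda\asymp1/x,\qquad B+B_\Lambda=O(x^{-2}).$$

In addition, $S$ and all first and second derivatives of $B,S$ in $(\Lambda,\theta)$ are $O(1/x)$.

By (A3), each trial at $\theta_*$ enters the chart and tends to $0$. It has $z\neq0$, since otherwise it would decay exponentially. So for nearby $\theta$, trial $j$ passes at some time $t_j(\theta)$ through a point with $\psi=0$, small $w$, and $\Lambda=\rho_j(\theta)>\log x_0$. The functions $t_j,\rho_j$ are $C^1$. In the real case we take all $t_j$ equal to one constant.

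For small $|\mu|$, the derivative $x'=-2\mu x+xB$ is positive at $x_0$. The trial therefore stays in the chart.

Let $\Lambda(\psi;\rho,\theta)$ and $t(\psi;\rho,\theta)$ solve (10) with initial values $\rho$ and $0$. Here $\rho$ ranges over a compact interval above $\log x_0$ that contains every $\rho_j$. Put $\tau_\psi=\min\{1+\psi,1/\mu_+\}$. Since $xB\asymp1$, variation of constants gives

$$x(\psi)\asymp e^{-2\mu\psi}+\int_0^\psi e^{-2\mu r}dr\asymp1+\int_0^\psi e^{-2\mu r}dr,\qquad c\,\tau_\psi\le x(\psi)\le C/\mu_+ . \tag{11}$$

In steps (3) and (4), $o(\cdot)$ refers to $(\theta,\psi)\to(\theta_*,\infty)$.

**(3) Sensitivity to the initial state.** Let $H(\psi,r)=\exp\int_r^\psi B_\Lambda\le1$, so that $\partial_\rho\Lambda=H(\psi,0)$. We have

$$\int_0^\psi B=\Lambda-\rho+2\mu\psi,\qquad\int_0^\psi x^{-2}\le C+C\mu_+^2\psi .$$

For small $|\mu|$, therefore, $H(\psi,0)\le Ce^{-2\mu\psi+\mu_+\psi}/x(\psi)$. We claim that

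$$H(\psi,0)\le C\Big(\frac1{1+\psi}+\mu_-\Big),\qquad\frac{H(\psi,0)}{x(\psi)}\le\frac{Ce^{-\mu_+\psi/2}}{(1+\psi)^2}. \tag{12}$$

For $\mu>0$, both bounds follow from (11) and $(1+\psi)/\tau_\psi\le Ce^{\mu\psi/4}$. For $\mu\le0$, (11) gives $H(\psi,0)\le C/(1+\int_0^\psi e^{2\mu r}dr)$, which implies the first bound. The second follows from the Cauchy–Schwarz inequality

$$\Big(1+\int_0^\psi e^{2\mu r}dr\Big)\Big(1+\int_0^\psi e^{-2\mu r}dr\Big)\ge(1+\psi)^2 .$$

**(4) Sensitivity to the parameters.** Since $\int_0^\psi H(\psi,r)|B_\Lambda|\,dr\le1$, we have $\int_0^\psi H(\psi,r)/x(r)\,dr\le C$. The variational equation then gives

$$\nabla_\theta\Lambda=-2I\,\nabla\mu+O(1),\qquad I(\psi)=\int_0^\psi H(\psi,r)\,dr . \tag{13}$$

We have $I\le\psi$ and $I\le C\sup x\le C/\mu_+$, so $I\le C\tau_\psi$. For $\psi\ge1$ and $r\in[\psi-\tau_\psi/4,\psi]$, (11) gives $x(r)\ge c\tau_\psi$, and hence $H(\psi,r)\ge c$. Thus $I\asymp\tau_\psi$ for $\psi\ge1$.

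Insert (13) into the equation for $t$. Because $I/x=O(1)$ and $\int_0^\psi x^{-1}=o(\psi)$,

$$\nabla_\theta t=\psi\big[\nabla(1/\omega)+\nu\,\nabla\mu+o(1)\big] \tag{14}$$

for a bounded scalar $\nu$.

We also need the mixed derivatives. Differentiate $H(\psi,0)$ in $\theta$ and use $|\nabla_\theta\Lambda|/x\le C$. Together with (12), this gives

$$|\partial_\rho\nabla_\theta\Lambda|\le C\psi H(\psi,0)\le C(1+\mu_-\psi)=o(\tau_\psi). \tag{15}$$

Differentiating $\partial_\rho t=\int_0^\psi S_\Lambda H(r,0)\,dr$ in the same way gives

$$|\partial_\rho\nabla_\theta t|\le C\int_0^\psi\frac{(1+r)H(r,0)}{x(r)}\,dr\le C(1+\log\tau_\psi)=o(\tau_\psi). \tag{16}$$

**(5) Comparing the trials.** Set

$$\Lambda_j(\psi,\theta)=\Lambda(\psi;\rho_j(\theta),\theta),\qquad\mathsf t_j(\psi,\theta)=t_j(\theta)+t(\psi;\rho_j(\theta),\theta).$$

Define $\psi_j$ by $\mathsf t_j(\psi_j,\theta)=T$. Then $\psi_j\asymp T$ and $\tau_{\psi_j}\asymp\tau$, so (11) proves (a).

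Consider the complex case. By (12) and dominated convergence, $\partial_\rho t$ is bounded and converges as $(\theta,\psi)\to(\theta_*,\infty)$. Hence $\mathsf t_j-\mathsf t_1$ converges. Since $t'\to1/\omega_0$, the difference $\psi_j-\psi_1$ converges to some $d_j$. Also $\Lambda'\to0$ and $\partial_\rho\Lambda\to0$, so $\Lambda_j(\psi_j)-\Lambda_1(\psi_1)\to0$. Therefore $z_j/z_1\to e^{id_j}$, which is the first claim in (9).

Let $\mathbf a_j=\nabla_\theta\Lambda_j$ and $\mathbf b_j=\nabla_\theta\mathsf t_j$ be the gradients at fixed $\psi$, evaluated at $\psi_j$. The terms coming from $\nabla\rho_j$ and $\nabla t_j$ are $O(1)$. The $\psi$-derivatives of $\nabla_\theta\Lambda$ and $\nabla_\theta t$ are $O(1+\tau_\psi/x)=O(1)$. So (15) and (16) give

$$\mathbf a_j=\mathbf a_1+o(\tau),\qquad\mathbf b_j=\mathbf b_1+o(\tau).$$

Because $D\lambda$ is onto, $\nabla\mu$ and $\nabla(1/\omega)$ are linearly independent at $\theta_*$. By (13) and (14), the vectors $\mathbf a_1/I$ and $\mathbf b_1/\psi_1$ are then uniformly independent. We can therefore solve

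$$\mathbf a_1\cdot Y=-2\operatorname{Re}\zeta,\qquad\mathbf b_1\cdot Y=-\operatorname{Im}\zeta/\omega_0,\qquad\text{with }|Y|\le C/\tau .$$

Differentiating $\mathsf t_j(\psi_j,\theta)=T$ gives, for every $j$,

$$D\psi_j\,Y=-\frac{\mathbf b_j\cdot Y}{t'}=\operatorname{Im}\zeta+o(1),$$

$$D[\Lambda_j(\psi_j)]\,Y=\mathbf a_j\cdot Y+\Lambda'\,D\psi_j\,Y=-2\operatorname{Re}\zeta+o(1).$$

Since $\log z_j=-\Lambda_j(\psi_j)/2+i\psi_j$, this is the second claim in (9).

In the real case all $\psi_j$ are equal and independent of $\theta$. Each $z_j$ keeps its sign, and $\Lambda_j-\Lambda_1\to0$ by (12), so $z_j/z_1\to\pm1$. By (13) we can solve $\mathbf a_1\cdot Y=-2\zeta$ with $|Y|\le C/\tau$. Then (15) gives (9). ∎
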